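# A converse to the weighted energy method for 2-D hyperbolic systems with boundary feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decay rate that dissipative boundary feedback guarantees for two-dimensional symmetric hyperbolic systems with constant coefficients. Weighted energies give a rate that is valid on every bounded domain and for every pointwise dissipative control law. We prove that no larger rate is valid in this generality, provided that there are at least three equations, waves travel both ways in every direction, and some direction is non-characteristic. The proof constructs exact solutions whose energy circulates in thin polygonal rings. For relaxation systems, we show that an assumption which Yang and Yong regard as technical is necessary for a positive guaranteed rate. The only possible exceptions have exactly two conserved quantities and no non-characteristic direction. For the linearized subcritical Saint-Venant equations with linear friction $k$ and Froude number $F$, the guaranteed rate is $\frac k2(1-\sqrt{1-F^2})$ on each domain.

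**Keywords:** Boundary stabilization, Dissipative control laws, Hyperbolic relaxation systems, Converse Lyapunov theorem, 2-D Saint-Venant equations.

## 1 Introduction

Our subject is the rate at which boundary feedback damps a hyperbolic system in a planar domain. The question arises in the regulation of open channels and gas flows. In one space dimension, the standard tool is a weighted $L^2$-norm used as a Lyapunov function [3].

Extensions to several dimensions are recent. Building on [14], Yang and Yong [13] use an affine weight for two-dimensional relaxation systems. Besides the structural stability condition, they assume that the flux matrix of the conserved variables is definite in some direction. This is their assumption (iii). Herty and Thein [7] use exponential weights determined by a linear matrix inequality, and show in [8] that this covers the systems of [13]. A quasilinear theory under a related inequality is given in [12].

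All these conditions are sufficient ones, and Remark 2.2 of [13] suggests that (iii) is technical and might be weakened. However, the proof in [13] gives more than one stabilizing law. It gives a single positive rate for all dissipative laws and all subdomains of a given disc. We ask whether this conclusion holds under a weaker assumption, and what the best such rate is.

A lower bound for solutions meets two difficulties. First, the matrix inequality sees only the symmetric part of the source term, so its failure does not by itself produce a slow mode. Second, every closed curve may be tangent to a characteristic direction somewhere, and a solution cannot be prescribed freely at such points.

In this paper, we show that the matrix inequality gives the exact guaranteed rate under the hypotheses stated in the abstract (Theorem 3.1). We construct the solution first, and then choose the domain and a strictly dissipative law to fit it. We also prove that (iii) is necessary for a positive guaranteed rate, outside the exceptional class mentioned in the abstract (Theorem 3.2). These statements concern all dissipative laws at once. Assumption (iii) is not necessary for stabilization on one given domain, as Proposition 3.8 shows. For the subcritical Saint-Venant equations, the sharp rate is attained on every domain.

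In comparison, the limitations known to us concern the existence of Lyapunov functions of a given form. Bastin and Coron [2] characterize it for one-dimensional $2\times2$ systems. Bai and Hayat [1] show that weighted $L^2$-norms require a special internal structure in two dimensions, and they turn to higher norms. Our obstruction is a smooth solution $e^{-\nu t}V(x)$, so it applies to every method and every norm. The algebraic step is an instance of the S-procedure [10]. The duality between weights and closed curves is analogous to that for Mañé's critical value [6].

## 2 Preliminaries

Consider the system
$$
U_t+A_1U_{x_1}+A_2U_{x_2}+BU=0,\qquad t\ge0,\quad x\in\Omega. \tag{2.1}
$$
Here $U\in\mathbb R^N$, the matrices are real and constant, and $A_1,A_2$ are symmetric. A *domain* is a bounded connected open set with Lipschitz, piecewise $C^1$ boundary. Set
$$
A(\xi)=\xi_1A_1+\xi_2A_2,\qquad B_s=\tfrac12(B+B^T),\qquad J(v)=(v^TA_1v,\;v^TA_2v).
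$$
The vector $J=(J_1,J_2)$ is the energy flux:
$$
\partial_t|U|^2+\operatorname{div}J(U)=-2U^TB_sU. \tag{2.2}
$$

The systems in [13] have a block-diagonal symmetrizer $A_0$, which we fix. Replacing $U$ by $A_0^{1/2}U$ brings them to the form (2.1). Write $U=(u,q)\in\mathbb R^{N-r}\times\mathbb R^r$ with $0<r<N$. The assumptions of [13] then read:

- (i) $A_1$ and $A_2$ are symmetric.
- (ii) $B=\operatorname{diag}(0,e)$, where $e+e^T$ is positive definite.
- (iii) For some $\xi$, the upper left $(N-r)\times(N-r)$ block $a(\xi)$ of $A(\xi)$ is definite.

We always assume (i), and use (ii) only where stated. We shall also use two hypotheses on the principal part:

- (H1) For every $\xi\ne0$, the matrix $A(\xi)$ has eigenvalues of both signs.
- (H2) For some $\xi$, the matrix $A(\xi)$ is invertible.

Characteristic directions and multiple eigenvalues are allowed.

Next, let $\mathbf n$ be the outward unit normal at a boundary point. Split $U=\zeta_++\zeta_0+\zeta_-$ along the positive, zero and negative spectral subspaces of $A(\mathbf n)$. With the norms $|\zeta_\pm|_{\mathbf n}^2=\pm\zeta_\pm^TA(\mathbf n)\zeta_\pm$, we have
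$$
\mathbf n\cdot J(U)=|\zeta_+|_{\mathbf n}^2-|\zeta_-|_{\mathbf n}^2 .
$$
A *law* is a linear boundary condition $\zeta_-=K(x)\zeta_+$ with $K$ measurable. It is *dissipative* if $\sup_x\|K(x)\|\le1$ in these norms, and *strictly dissipative* if the supremum is less than $1$. Every dissipative law gives $\mathbf n\cdot J(U)\ge0$. It therefore satisfies the criterion $\mathcal{BC}\ge0$ of [13], whatever the positive weight.

Solutions are understood to be in $C^1([0,\infty)\times\overline\Omega)$, and $\|\cdot\|$ denotes their norm in $L^2(\Omega)$. Under a dissipative law they are determined by their initial data, by (2.2).

For a disc $D$, we define the *guaranteed rate* $\nu(D)$ as the supremum of the real numbers $\nu$ with the following property: on every domain $\Omega\subset D$ and under every dissipative law, every solution satisfies $\|U(t)\|=O(e^{-\nu t})$. The implied constant may depend on the domain, the law and the solution. We compare $\nu(D)$ with
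$$
\nu_*=\sup_{m\in\mathbb R^2}\lambda_{\min}\big(B_s+A(m)\big). \tag{2.3}
$$
Under (H1), $\lambda_{\min}(A(m))\to-\infty$ as $|m|\to\infty$, so the supremum is finite and attained.

The next estimate is due to Herty and Thein [7, Theorem 2.4 and Remark 3.2].

**Lemma 2.1.** *If $B_s+A(m)\ge\nu I$, then every solution under a dissipative law satisfies*
$$
\|U(t)\|\le e^{|m|\operatorname{diam}\Omega}\,e^{-\nu t}\|U(0)\|.
$$
*In particular, $\nu(D)\ge\nu_*$.*

*Proof.* Multiply (2.2) by $\lambda=e^{-2m\cdot x}$ and integrate:
$$
\frac d{dt}\int_\Omega\lambda|U|^2+\int_{\partial\Omega}\lambda\,\mathbf n\cdot J(U)=-2\int_\Omega\lambda\,U^T\big(B_s+A(m)\big)U. \tag{2.4}
$$
The boundary term is non-negative, and Gronwall's inequality applies. ∎

Conversely, a function with outgoing flux satisfies a suitable law.

**Lemma 2.2.** *Let $V$ be continuous on $\overline\Omega$ with $\mathbf n\cdot J(V)\ge0$ on $\partial\Omega$. Then $V$ satisfies a dissipative law. If $\Omega$ is polygonal, $V$ is smooth, and $\mathbf n\cdot J(V)>0$ on each closed side, the law can be taken strictly dissipative and smooth on each side.*

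*Proof.* Split $V=V_++V_0+V_-$ as above, so that $|V_-|_{\mathbf n}\le|V_+|_{\mathbf n}$. Put $K=0$ where $V_+=0$, and elsewhere put
$$
K\zeta_+=\frac{V_+^TA(\mathbf n)\zeta_+}{|V_+|_{\mathbf n}^2}\,V_- .
$$
Then $KV_+=V_-$, and the norm of $K$ is $|V_-|_{\mathbf n}/|V_+|_{\mathbf n}$. The second assertion follows from the compactness of the sides. ∎

Finally, we recall three classical facts on quadratic forms; see [5, 10].

**Lemma 2.3.** *Let $S,T$ be real symmetric matrices of order $p$.*

*(a) If $S\ge0$ and $T$ is positive definite on $\ker S$, then $S+\epsilon T>0$ for small $\epsilon>0$.*

*(b) If $T$ has eigenvalues of both signs and $v^TSv\ge0$ whenever $v^TTv=0$, then $S+\mu T\ge0$ for some real $\mu$.*

*(c) If $p\ne2$ and no linear combination of $S$ and $T$ is positive definite, then $v^TSv=v^TTv=0$ for some $v\neq0$.*

*Proof.* Part (a) follows from the compactness of the unit sphere. Part (c) is trivial for $p=1$ and is the Finsler–Calabi theorem [5] for $p\ge3$.

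For (b), let $y^TTy=1$ and $z^TTz=-1$. The form $T$ vanishes at $y+tz$ for two values $t_1>0>t_2$ with $t_1t_2=-1$. Adding the two resulting inequalities for $S$ with weights $-t_2$ and $t_1$ gives $y^TSy+z^TSz\ge0$. Hence some $\mu$ satisfies $-y^TSy\le\mu\le z^TSz$ for all such $y,z$. This is the required $\mu$. ∎

## 3 Main results

A *polygonal ring* is the region between two nested simple closed polygons. Our main result is the following converse to Lemma 2.1.

**Theorem 3.1.** *Let $N\ge3$, assume (H1) and (H2), and let $B$ be arbitrary. For every disc $D$ and every $\varepsilon>0$, there exist*

- *a polygonal ring $\Omega\subset D$ with non-characteristic sides,*
- *a strictly dissipative law, smooth on each side, and*
- *a number $\nu\in(\nu_*,\nu_*+\varepsilon)$ and a nonzero $V\in C^\infty(\overline\Omega)$,*

*such that $e^{-\nu t}V(x)$ solves (2.1) and satisfies the law. Consequently, $\nu(D)=\nu_*$.*

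In particular, if $\nu_*<0$, a strictly dissipative law produces exponential growth on some arbitrarily small domain. For relaxation systems we obtain

**Theorem 3.2.** *Assume (i) and (ii), and let $D$ be a disc.*

*(a) If (iii) fails and $N-r\ne2$, then every domain carries a dissipative law with a nonzero constant solution.*

*(b) If (iii) fails, $N-r=2$ and (H2) holds, then $\nu(D)=0$.*

*Thus, if $N-r\ne2$ or (H2) holds, $\nu(D)>0$ is equivalent to (iii).*

The proof of Theorem 3.1 rests on four lemmas, in which its hypotheses are in force. We find two states with opposite fluxes, join them by a loop of states, integrate the flux to obtain a closed curve, and thicken that curve.

Since $N\ge3$, a rotation of the coordinates lets us assume that
$$
A_2\ \text{is invertible and has at least two negative eigenvalues.} \tag{3.1}
$$
For real $\nu$, put
$$
P=A_1\partial_1+A_2\partial_2+B-\nu I,\qquad Q(v)=v^T(\nu I-B)v.
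$$
At any point where $PV=0$, we have $\operatorname{div}J(V)=2Q(V)$.

**Lemma 3.3.** *If $\nu>\nu_*$, there are $v_+,v_-\in\mathbb R^N$ with*
$$
J(v_\pm)=(\pm1,0),\qquad Q(v_+)+Q(v_-)>0. \tag{3.2}
$$

*Proof.* Let $Z=\{J_2=0\}$. The form $J_1$ takes both signs on $Z$. Otherwise Lemma 2.3(b) would give $\pm A_1+\mu A_2\ge0$ for one of the signs, contrary to (H1). So states with both fluxes $(\pm1,0)$ exist.

Suppose that (3.2) is impossible. Then some $\mu$ satisfies $Q(v_+)\le\mu\le-Q(v_-)$ for all such states. By homogeneity, $Q\le\mu J_1$ on $Z\cap\{J_1\ne0\}$.

Let $(p,N-p)$ be the signature of $A_2$. The real analytic manifold $Z\setminus\{0\}$ is diffeomorphic to $(0,\infty)\times S^{p-1}\times S^{N-p-1}$. By (3.1), it is connected or has two components exchanged by $v\mapsto-v$. Since $J_1$ is even, analytic and not identically zero on it, the set $Z\cap\{J_1\neq0\}$ is dense in $Z$.

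Thus $Q\le\mu J_1$ on all of $Z$. Lemma 2.3(b) gives $B_s+\mu A_1+\mu'A_2\ge\nu I$ for some $\mu'$. This contradicts $\nu>\nu_*$. ∎

Call a state $v$ with $J(v)\ne0$ *characteristic* if $A(n)$ is singular for the unit vectors $n\perp J(v)$. A smooth path $v(t)$ in $\{J\ne0\}$ is *admissible* if it is characteristic only at isolated times, and if near each such time
$$
v(t)=V^{\rm loc}(\gamma(t)),\qquad\gamma'(t)=J(v(t)), \tag{3.3}
$$
for some plane curve $\gamma$ and some smooth solution of $PV^{\rm loc}=0$ defined near it.

**Lemma 3.4.** *Let $J(v_\pm)=(\pm1,0)$. After possibly replacing $v_-$ by $-v_-$, for all but finitely many $\nu$ there is a $4$-periodic admissible path with*
$$
\begin{aligned}
&v=v_+\ \text{on }[0,1],&&J_2(v)>0\ \text{on }(1,2),\\
&v=v_-\ \text{on }[2,3],&&J_2(v)<0\ \text{on }(3,4).
\end{aligned}
$$

*Proof.* **Step 1: reduction to one crossing.** The states $v_\pm$ are non-characteristic because $A_2$ is invertible. So are the states $v_\pm+sA_2v_\pm$ for small $|s|$, and there $J_2$ has the sign of $s$. The path will leave and reach $v_\pm$ along these segments, with all derivatives vanishing at integer times.

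By (3.1), the set $\{J_2<0\}$ is connected. The set $\{J_2>0\}$ is connected or has two opposite components. We choose the sign of $v_-$ so that both segments enter the same one. It remains to join two non-characteristic states in a component $O$ of $\{J_2\ne0\}$ by an admissible path in $O$.

By (H2), $\det A(\xi)$ vanishes on at most finitely many lines $\mathbb Rn_j$. The characteristic states in $O$ form the walls $\Sigma_j=O\cap\{n_j\cdot J=0\}$. These are disjoint, since $J\ne0$ in $O$. Call the components of their complement in $O$ *chambers*. Inside a chamber, every smooth path is admissible.

The wall $\Sigma_j$ is a smooth hypersurface outside $\ker A(n_j)$. By (H1), this kernel has codimension at least two. Hence the two states can be joined in $O$ by a path that avoids the kernels and crosses the walls transversally, finitely many times. This path does not depend on $\nu$. It suffices to replace each crossing by an admissible one between the same chambers, in the same direction.

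Let $v$ be a crossing point and $\tau=J(v)/|J(v)|$. Choose the unit vector $n\perp\tau$ so that $n\cdot J$ increases at the crossing. Then $v^TA(n)v=0$ and $A(n)v\ne0$.

**Step 2: local solutions.** Suppose that $w,p,p'\in\mathbb R^N$ satisfy
$$
A(\tau)p+A(n)p'=(\nu I-B)w. \tag{3.4}
$$
Then $PV=0$ has a smooth solution with $V(0)=w$, $\partial_\tau V(0)=p$ and $\partial_nV(0)=p'$. Indeed, take $V=Y_0(x_2)+x_1Y_1(x_2)$, where
$$
A_2Y_1'=(\nu I-B)Y_1,\qquad A_2Y_0'=(\nu I-B)Y_0-A_1Y_1 .
$$
The values $V(0)$ and $\partial_1V(0)$ are free. The equation determines $\partial_2V(0)$, and by (3.4) this is the desired value.

Assume also that $J(w)=J(v)$, and let $\gamma$ be the integral curve of $J(V)$ with $\gamma(0)=0$. Then $V(\gamma(t))$ has the form (3.3), and
$$
\frac d{dt}\Big|_{t=0}n\cdot J\big(V(\gamma(t))\big)=2|J(v)|\;w^TA(n)p. \tag{3.5}
$$
We must make this derivative positive.

**Step 3: the direction of crossing.** The ranges of $A(\tau)$ and $A(n)$ together span $\mathbb R^N$, because $A_2$ is invertible. For given $w$, the vectors $p$ allowed by (3.4) therefore form a translate of
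$$
H=\{p:A(\tau)p\in\operatorname{ran}A(n)\}=\big(A(\tau)\ker A(n)\big)^\perp .
$$
If $A(n)v\notin H^\perp$, take $w=v$. Then $w^TA(n)p$ takes every real value, and we are done.

Otherwise $A(n)v=A(\tau)z$ for some $z\ne0$ with $A(n)z=0$. Take $w=v+sz$ with $s\in\mathbb R$. We have $A(n)w=A(n)v\neq0$ and $w^TA(n)w=0$. Moreover,
$$
w^TA(\tau)w=v^TA(\tau)v+2s\,v^TA(n)v+s^2z^TA(n)v=v^TA(\tau)v .
$$
So $J(w)=J(v)$, and the whole line $v+\mathbb Rz$ lies in the regular part of the same wall. The chambers on its two sides are locally constant along the line, and hence constant.

Multiplying (3.4) by $z^T$ gives
$$
w^TA(n)p=z^TA(\tau)p=z^T(\nu I-B)v+sQ(z).
$$
Here $Q(z)\ne0$ except for one value of $\nu$. For any other $\nu$, a suitable $s$ makes (3.5) positive. There are finitely many crossings, so only finitely many values of $\nu$ are excluded. ∎

**Lemma 3.5.** *Suppose that (3.2) holds and that the path of Lemma 3.4 exists. Then every disc contains a smooth Jordan curve $\Gamma$, with arc length $\sigma$ and unit tangent $\tau$, which carries a smooth $\mathbb R^N$-valued function $v$ such that*
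$$
J(v)=j\tau\ \text{ with } j>0,\qquad\oint_\Gamma\frac{Q(v)}{j}\,d\sigma>0. \tag{3.6}
$$
*The state $v$ is characteristic at only finitely many points of $\Gamma$. Near each of them, $v$ is the restriction of a smooth solution of $PV^{\rm loc}=0$.*

*Proof.* We take $\gamma(t)=\int_0^t\varphi J(v)\,dt$, with a smooth positive $4$-periodic function $\varphi$ equal to $1$ near the characteristic times. Then $v$ is locally the restriction of a solution near those times, by (3.3) and translation invariance.

For $i=1,\dots,4$, fix smooth functions $\chi_i\ge0$ with compact support in $(i-1,i)$ that vanish near the characteristic times. Normalize them by
$$
\int\chi_1=\int\chi_3=1,\qquad\int\chi_2J_2(v)=-\int\chi_4J_2(v)=1,
$$
and extend them periodically. For small $\eta>0$, choose a smooth periodic $\varphi_0>0$, equal to $1$ near the characteristic times, with $\int_0^4\varphi_0\le\eta$. Fix $\ell>0$ and set
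$$
\varphi=\varphi_0+\ell(\chi_1+\chi_3)+\sum_{i=1}^4\epsilon_i\chi_i .
$$
Choose $\epsilon_2,\epsilon_4\ge0$ so that $\int_0^4\varphi J_2(v)=0$, and then $\epsilon_1,\epsilon_3\ge0$ so that $\int_0^4\varphi J_1(v)=0$. All four numbers can be taken $O(\eta)$.

The curve $\gamma$ is now closed and regular. It contains two horizontal segments of length $\ell+O(\eta)$ at different heights. They are joined by two arcs of length $O(\eta)$, on each of which $x_2$ is strictly monotone. These arcs are $\ell+O(\eta)$ apart. Hence $\gamma$ is simple for small $\eta$. Since $d\sigma=\varphi j\,dt$,
$$
\oint_\Gamma\frac{Q(v)}j\,d\sigma=\int_0^4\varphi\,Q(v)\,dt=\ell\big(Q(v_+)+Q(v_-)\big)+O(\eta).
$$
This is positive for small $\eta$. If $\ell$ is small, a translate of the curve lies in the given disc. ∎

**Lemma 3.6.** *Every neighborhood of the curve $\Gamma$ of Lemma 3.5 contains a polygonal ring $\Omega$ with non-characteristic sides and the following property. There is a smooth solution of $PV=0$ near $\overline\Omega$ with $\mathbf n\cdot J(V)>0$ on each closed side.*

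*Proof.* Use tubular coordinates $x=\gamma(\sigma)+\rho\,n(\sigma)$, where $n$ is a unit normal to $\Gamma$ and $n'=-\kappa\tau$. Then
$$
P=A(n)\partial_\rho+(1-\kappa\rho)^{-1}A(\tau)\partial_\sigma+B-\nu I .
$$

**Step 1: an approximate solution.** For an integer $M\geq2$ to be chosen, we seek $\tilde V=\sum_{i=0}^M\rho^iv_i(\sigma)$ with $v_0=v$. For $i<M$, the coefficient of $\rho^i$ in $P\tilde V$ is $(i+1)A(n)v_{i+1}$ plus a linear differential expression in $v_0,\dots,v_i$. Setting it to zero determines $v_{i+1}$ at all non-characteristic points.

Near a characteristic point, the Taylor coefficients of $V^{\rm loc}$ in $\rho$ satisfy the same recursion with the same $v_0$. They therefore coincide with the $v_i$ on both sides of that point. Thus the $v_i$ extend smoothly to all of $\Gamma$, and $P\tilde V$ is $\rho^M$ times a smooth function.

**Step 2: an exact solution.** By the Malgrange–Ehrenpreis theorem, every nonzero scalar differential operator with constant coefficients has a fundamental solution [9, Theorem 7.3.10]. The operator $\det P$ is nonzero by (H2). Applying the adjugate of $P$ to a real fundamental solution of $\det P$, we obtain a matrix distribution $\mathcal E$ with $P\mathcal E=\delta_0I$.

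Let $d$ be the order of $\mathcal E$ on a ball containing all differences of points in a fixed closed tubular neighborhood of $\Gamma$. Take $M=d+2$. Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$, and for small $\delta>0$ put
$$
f_\delta=\chi(\rho/\delta)P\tilde V,\qquad V=\tilde V-\mathcal E*f_\delta .
$$
We have $\|f_\delta\|_{C^d}=O(\delta^2)$. Hence $V$ is smooth, and on $\{|\rho|<\delta\}$ it satisfies
$$
PV=0,\qquad|V-\tilde V|=O(\delta^2). \tag{3.7}
$$

**Step 3: the width of the ring.** Write $J(\tilde V)=G_\tau\tau+G_nn$. On $\Gamma$ we have $G_\tau=j$, $G_n=0$ and $\operatorname{div}J(\tilde V)=2Q(v)$. It follows that
$$
\partial_\rho G_n=2Q(v)-j'\quad\text{on }\Gamma .
$$
Let $\bar Q$ be the mean of $2Q(v)/j$ over $\Gamma$, which is positive by (3.6). Choose a periodic function $\psi$ with $\psi'=2Q(v)/j-\bar Q$, and set $b=e^\psi/j$. We fix the additive constant in $\psi$ so that $b\le\frac12$.

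Consider the smooth ring $\{|\rho|<\delta b(\sigma)\}$. On its boundary curves $\rho=\pm\delta b$, an outward normal vector is $\pm n-\delta b'(1-\kappa\rho)^{-1}\tau$. By (3.7), its scalar product with $J(V)$ equals
$$
\begin{aligned}
\delta b\big(2Q(v)-j'\big)-\delta b'j+O(\delta^2)
&=\delta\big(2bQ(v)-(bj)'\big)+O(\delta^2)\\
&=\delta e^\psi\bar Q+O(\delta^2).
\end{aligned}
$$
Fix $\delta$ so small that this is positive everywhere.

Finally, replace the two boundary curves by finely inscribed polygons. Move the vertices slightly so that no side has one of the finitely many characteristic directions. Positions and normals change by arbitrarily small amounts, so the flux stays positive and the ring stays inside $\{|\rho|<\delta\}$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.3 at the value $\nu_*+\varepsilon/2$. Since $Q$ increases with $\nu$, the same states satisfy (3.2) for all larger $\nu$. Changing the sign of $v_-$ does not affect (3.2).

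Choose $\nu\in(\nu_*+\varepsilon/2,\nu_*+\varepsilon)$ outside the finite set in Lemma 3.4. Lemmas 3.5 and 3.6 give $\Omega\subset D$ and $V$, and Lemma 2.2 gives the law. Since $PV=0$, the function $e^{-\nu t}V$ solves (2.1). Thus $\nu(D)<\nu_*+\varepsilon$ for every $\varepsilon>0$, and Lemma 2.1 gives $\nu(D)=\nu_*$. ∎

**Remark 3.1.** The formula $\nu(D)=\nu_*$ also holds for $N=2$ under (H1). In that case $I,A_1,A_2$ span the symmetric matrices, so $B_s+A(m)$ is scalar for some $m$. By (H1), this scalar is $\nu_*$. On a smooth boundary with unit tangent $\tau$, exactly one of the two null lines of the form $\mathbf n\cdot J$ has $\tau\cdot J>0$, by the first paragraph of the proof of Lemma 3.3. Requiring $U$ to lie on that line is a smooth, maximal dissipative condition on a non-characteristic boundary. Such problems have smooth solutions for data in $C_c^\infty(\Omega)$ [11]. By (2.4), their weighted norm decays exactly like $e^{-\nu_*t}$.

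For some systems, the rate $\nu_*$ is attained on every domain. The next statement needs neither (H1) nor (H2).

**Proposition 3.7.** *Suppose that the supremum in (2.3) is attained at $m$, and let $E=\ker(B_s+A(m)-\nu_*I)$. Assume that $\dim E\ne2$ and that $Bv=B^Tv$ for all $v\in E$. Then every domain carries a dissipative law with a solution $e^{-\nu_*t+m\cdot x}v$, where $v\ne0$.*

*Proof.* No $A(\xi)$ is positive definite on $E$. Otherwise, by Lemma 2.3(a), the point $m+\epsilon\xi$ would give a larger value in (2.3). Lemma 2.3(c) therefore yields $v\in E\setminus\{0\}$ with $J(v)=0$. Since $(B+A(m))v=\nu_*v$, the stated function solves (2.1). Its flux vanishes, so Lemma 2.2 applies. ∎

*Proof of Theorem 3.2.* By (ii), $B_s\ge0$ and $\ker B_s=\{q=0\}$. If (iii) holds, Lemma 2.3(a) gives $\nu_*>0$, as in [8]. Hence $\nu(D)>0$.

Suppose that (iii) fails. The upper left block of $B_s+A(m)$ is $a(m)$, which is never positive definite. Hence $\nu_*=0$, and the supremum is attained at $m=0$ with $E=\{q=0\}$. Both $B$ and $B^T$ vanish on $E$, so Proposition 3.7 gives (a).

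For (b), if $J(u,0)=0$ for some $u\ne0$, then $(u,0)$ is again a constant solution under a dissipative law. Assume that there is no such $u$. We claim that $a(\xi)$ has eigenvalues of both signs for every $\xi\ne0$.

If not, we may assume $a(\xi)\ge0$. The form of $a(\xi^\perp)$ has no nontrivial zero in $\ker a(\xi)$, so it is definite there. By Lemma 2.3(a), one of the matrices $a(\xi\pm\epsilon\xi^\perp)$ is positive definite. This contradicts the failure of (iii).

The claim implies (H1), and $N=r+2\ge3$. Theorem 3.1 now gives $\nu(D)=\nu_*=0$. ∎

The following example shows that the case $N-r=2$ is really different, and that the domain in Theorem 3.1 must in general depend on $\varepsilon$. For $u,q_1,q_2\in\mathbb R^2$, consider
$$
\begin{aligned}
&u_t+\begin{pmatrix}1&0\\0&-1\end{pmatrix}\partial_1u+\begin{pmatrix}0&1\\1&0\end{pmatrix}\partial_2u+\partial_1q_1+\partial_2q_2=0,\\
&\partial_tq_i+2\partial_1q_i+\partial_iu=-q_i,\qquad i=1,2.
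\end{aligned} \tag{3.8}
$$
Assumptions (i), (ii) and (H1) hold, and $\det A_1=-12$ gives (H2). Assumption (iii) fails because $a(\xi)$ has trace zero. Thus $\nu(D)=0$ for every disc. Nevertheless, we have

**Proposition 3.8.** *For each domain $\Omega$, there are $C,\nu>0$ such that all solutions of (3.8), under all dissipative laws, satisfy $\|U(t)\|\le Ce^{-\nu t}\|U(0)\|$.*

*Proof.* The norm is non-increasing, so it suffices to find $\vartheta<1$ with $\|U(1)\|\le\vartheta\|U(0)\|$. If there is none, there are solutions $U^k$, under possibly different laws, with $\|U^k(0)\|=1$ and $\|U^k(1)\|\to1$.

Let $\mathcal C=(0,1)\times\Omega$. By (2.2),
$$
\|q^k\|_{L^2(\mathcal C)}\to0,\qquad\int_0^1\!\!\int_{\partial\Omega}|\mathbf n\cdot J(U^k)|\to0,\qquad\|u^k\|_{L^2(\mathcal C)}\to1 .
$$
The equations (3.8) then give $\nabla_{t,x}u^k\to0$ in $H^{-1}(\mathcal C)$. On a bounded connected Lipschitz set, Nečas' inequality states that $\|f-\bar f\|_{L^2}\le C\|\nabla f\|_{H^{-1}}$, where $\bar f$ is the mean of $f$ [4, Chapter IV]. Hence a subsequence of $U^k$ converges in $L^2(\mathcal C)$ to a constant $(\bar u,0)$ with $\bar u\ne0$.

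Multiply (2.2) by $\chi(t)x_i$, where $\chi\in C_c^\infty(0,1)$ has integral $1$, and integrate over $\mathcal C$. In the limit we obtain $J_i(\bar u,0)=0$ for $i=1,2$. But $|J(\bar u,0)|=|\bar u|^2$, a contradiction. ∎

## 4 Applications to the Saint-Venant equations

We now compute the sharp rate for the hydraulic model in [13]. The steady flow has depth $H^*$ and velocity $(W^*,0)$. Put $c=\sqrt{gH^*}$ and $F=W^*/c$, and assume $0<F<1$. Let $U=(h,w_1,w_2)$ consist of the scaled depth deviation and the velocity deviations. The linearized system is (2.1) with
$$
A_1=c\begin{pmatrix}F&1&0\\1&F&0\\0&0&F\end{pmatrix},\quad
A_2=c\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix},\quad
B=\begin{pmatrix}0&0&0\\0&k&-l\\0&l&k\end{pmatrix}.
$$
Here $k>0$ is the friction coefficient and $l\in\mathbb R$ is the Coriolis coefficient.

**Theorem 4.1.** *For this system,*
$$
\nu_*=\frac k2\Big(1-\sqrt{1-F^2}\Big).
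$$
*On each domain, every solution under a dissipative law is $O(e^{-\nu_*t})$, and some dissipative law has a nonzero solution with $\|U(t)\|=e^{-\nu_*t}\|U(0)\|$.*

*Proof.* Set
$$
\beta=\sqrt{1-F^2},\qquad\theta=\frac F{1+\beta},\qquad m_1=\frac{kF}{2c\beta},\qquad\nu_0=\frac k2(1-\beta),
$$
and let $v=(1,-\theta,0)^T$. From $F-\theta=\theta\beta$ and $1-F\theta=\beta$ we obtain
$$
J(v)=0,\qquad(B_s+m_1A_1)v=\nu_0v .
$$
The other eigenvalues of $B_s+m_1A_1$ are $k+2m_1W^*-\nu_0$ and $k+m_1W^*$. Both exceed $\nu_0$, so $\nu_*\ge\nu_0$. Since $J(v)=0$, we also have $v^T(B_s+A(m))v=\nu_0|v|^2$ for every $m$. Hence $\nu_*=\nu_0$, and Lemma 2.1 gives the decay estimate.

For the lower bound, note that $A_2v=(0,0,c)^T$ and $(B-B_s)v=(0,0,-l\theta)^T$. Therefore the damped Kelvin wave
$$
U=\exp\Big(-\nu_*t+m_1x_1+\frac{l\theta}{c}\,x_2\Big)\,v \tag{4.1}
$$
solves (2.1). Its flux vanishes identically, and Lemma 2.2 supplies the law. ∎

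In the channel $(0,L)\times(0,1)$, the wave (4.1) satisfies the wall conditions and the four control laws (4.7)–(4.10) of [13], with the gains
$$
k_1=\frac1{k_2}=\sqrt{\frac{1+F}{1-F}},\qquad k_3=1,\qquad k_4=0 .
$$
These laws say that $w_1=-\theta h$ at both gates, and that $w_2=0$ on the banks, the spillway and the upstream gate. The outward flux is $W^*w_2^2$ at the downstream gate and zero elsewhere. So the laws are dissipative, although $k_1$ and $k_3$ lie outside the open intervals selected in [13].

Consequently, the criterion $\mathcal{BC}\ge0$ cannot guarantee a rate above $\nu_*$, whatever the length of the channel and the Coriolis coefficient. For slow rivers, $\nu_*$ is approximately $kF^2/4$.

**Remark 4.1.** Hypothesis (H2) cannot be dropped from Theorem 3.1. Append to this system two uncoupled equations $y_t=-ey$ with
$$
e=\begin{pmatrix}k&2k-2\epsilon\\0&k\end{pmatrix},\qquad 0<\epsilon<\nu_0 .
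$$
Then (H1) still holds, and (2.3) gives the value $\epsilon$. However, $y$ belongs to $\zeta_0$, enters no law, and is $O((1+t)e^{-kt})$. The guaranteed rate is therefore still $\nu_0$.

## 5 Concluding remarks

Under (H1) and (H2), scalar exponential weights give the best rate that holds for all pointwise dissipative laws on all subdomains of a disc. A better estimate must use further information about the law or the domain. Likewise, assumption (iii) cannot be weakened while keeping a positive guaranteed rate, when $N-r\ne2$ or (H2) holds.

We have not settled the necessity of (iii) when $N-r=2$ and $\det A(\xi)\equiv0$. Nor have we determined the guaranteed rate in general when some $A(\xi)$ with $\xi\neq0$ is semidefinite but none is definite. If one is definite, then $\nu(D)=\nu_*=\infty$ by Lemma 2.1. It also remains open whether the rings can always be replaced by simply connected domains, and whether Theorem 3.1 holds in higher dimensions.
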